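# Beyond Median DC: The Exact Signal Threshold for One-Shot Sign Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N=mn$ observations with an $s$-sparse mean in $\mathbb R^p$ and noise level $\sigma$ are spread over $m$ machines, each of which sends one message of $Rp$ bits. We show that the smallest signal whose signs can be recovered is

$$(1+o(1))\,\sigma\,\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt{N(1-4^{-R})}},$$

for every fixed $R>0$ and every $n\ge1$, provided that $m\gg\log p$ and $s\log m\ll p$. Above this level a deterministic algorithm succeeds under a variance bound alone, and with high probability its output survives any change to the data of $o(\log p)$ machines. Below it every one-shot protocol fails for Gaussian noise, with probability tending to one if $s\to\infty$. The median divide-and-conquer method does not reach the threshold. We also determine the threshold for linear regression with growing dimension.

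## 1 Introduction

When data cannot be pooled, variable selection must be carried out from short local summaries. Let $N=mn$ i.i.d. vectors with mean $\mu^*\in\mathbb R^p$ be divided evenly among machines $\mathcal H_1,\dots,\mathcal H_m$. We ask how large the nonzero entries of $\mu^*$ must be for a server to find $\operatorname{sgn}(\mu^*)$ in the following model.

**Definition 1.** *(One-shot protocol of rate $R$) Machine $j$ maps its data to a message $M_j$ in a fixed finite set $\mathcal M_j$, where $\sum_j\log_2|\mathcal M_j|\le Rmp$. The server maps the messages to $\hat Q\in\{-1,0,1\}^p$. All parties may use shared and private randomness.*

The median divide-and-conquer (Med-DC) method of Anonymous (n.d.) takes a coordinate-wise median of the signs of thresholded local means. It has rate $\log_23$. Theorem 1 of that paper proves sign consistency for signals above $C(\sqrt{\log n/N}+1/n)$, assuming bounded third moments and $p$ polynomial in $n$. The term $1/n$ does not shrink as machines are added. Liu et al. (2024) made the same vote differentially private and obtained the order $\sqrt{\log p/N}$, without a sharp constant.

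For pooled Gaussian data, the sharp threshold is asymptotically $\sigma(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt N$ (Butucea et al., 2018). Under communication constraints, Shamir (2014) and Braverman et al. (2016) proved lower bounds for sparse means that do not identify constants. Amiraz et al. (2022) gave voting schemes with sublinear communication for stronger signals, and asked for tight signal-dependent lower bounds.

We determine the exact threshold at every fixed rate. Put

$$\kappa=1-4^{-R},\qquad r_N^*=\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt{\kappa N}}.$$

Our method, vector-quantized divide-and-conquer (VQ-DC), has the following properties.

- **Exact optimality.** It recovers signals above $(1+\epsilon)\sigma r_N^*$, and no protocol of rate $R$ recovers signals of size $(1-\epsilon)\sigma r_N^*$. To our knowledge, this threshold was not known for any finite $R$.
- **Weaker assumptions.** The term $1/n$ disappears, and no relation between $p$ and $n$ is needed. Two moments suffice, and the coordinates may be arbitrarily dependent.
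- **Efficient communication.** The effective sample size is $\kappa N$. With the message length of Med-DC this is $8N/9$, whereas Med-DC attains at most $2N/\pi$ on Gaussian data. VQ-DC is already better with $0.74$ bits per coordinate.
- **Weak privacy.** The algorithm is deterministic and keeps the stability guarantee of Med-DC. The guarantee extends to $o(\log p)$ entire machines at no first-order cost.

**Notations.** We write $|v|$ for the Euclidean norm, $\|A\|$ for the operator norm, $e_l$ for the $l$-th basis vector, and $\Phi$ for the standard normal distribution function. Let $h(t)=\frac12\log_2(1+t)$ and $\mathcal Q_\tau(v)=\operatorname{sgn}(v)\mathbb I(|v|>\tau)$, and let $[v]=\max\{-m,\min\{v,m\}\}$. Scalar maps act on vectors coordinate-wise. Given a sparsity bound $1\le s\le p$, an error level $\alpha\in(0,1)$ and an integer $k\ge0$, set

$$L_0=\log(4p/\alpha)+10k,\qquad L_1=\log(2s/\alpha),\qquad r_N=\frac{\sqrt{2L_0}+\sqrt{2L_1}}{\sqrt{\kappa N}}.$$

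## 2 Sharp Sign Recovery of Mean Vector

### 2.1 Vector Quantization based Divide-and-Conquer

Fix $R>0$ and $\epsilon\in(0,1)$. Let $V=(1+\epsilon/2)^2/\kappa$ and $\beta=\epsilon/(4\sqrt m)$. Since $h(4^R-1)=R$ and $1+1/(4^R-1)=1/\kappa$, we can choose $\rho>0$ and $\eta\in(0,1)$, depending only on $R$ and $\epsilon$, such that

$$(1+\eta)h(\rho)+\eta<R,\qquad 1+(1+\eta)(\eta+1/\rho)<V.\tag{1}$$

For this $\eta$, Lemma 1 supplies a block length $d$ and deterministic quantizers $q_1,\dots,q_m$ on $\mathbb R^d$. We apply them to vectors in $\mathbb R^p$ block by block, padding the last block with zeros.

The server uses a bounded score $g$. Put $u_i=\sqrt{2L_i/(mV)}$ for $i=0,1$, and let $A_0=(2u_0+u_1)/6$ and $A_1=(u_0+2u_1)/6$. Define

$$g_+(x)=\frac{\log(1+u_0x+u_0A_0x^2)}{u_0},\qquad g_-(x)=-\frac{\log(1-u_1x+u_1A_1x^2)}{u_1},$$

$$g(x)=\begin{cases}g_-(\min\{x,1/(2A_1)\}),&x\ge0,\\ g_+(\max\{x,-1/(2A_0)\}),&x<0,\end{cases}\qquad T=\frac{L_0-5k}{u_0}+m(\beta+A_0V).$$

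**Algorithm 1** (VQ-DC for the sparse mean)

*Input:* the dataset $\mathbb X$ and the parameters $\sigma,s,\alpha,k,R,\epsilon$.

1. Machine $j$ computes $y_j=\sqrt n\,\bar X_j/\sigma$ from its local mean $\bar X_j$.
2. It sets $x_j=[y_j]$ and obtains $x_j^\circ$ by zeroing the $s$ entries of $x_j$ of largest magnitude. It then computes the scale $\Delta_j>0$ given by
$$\Delta_j^2=\eta\Big(1+\Big\lfloor \frac{|x_j^\circ|^2}{\eta\rho p}\Big\rfloor\Big).$$
3. It sends the integer $\Delta_j^2/\eta$ and the codewords of $q_j(x_j/\Delta_j)$.
4. The server forms $\hat x_j=\Delta_jq_j(x_j/\Delta_j)$ and computes, for each $l$,
$$\hat Q_l=\mathbb I\Big\{\sum_jg(\hat x_{j,l})>T\Big\}-\mathbb I\Big\{\sum_jg(-\hat x_{j,l})>T\Big\}.\tag{2}$$

*Output:* the sign vector $\hat Q(\mathbb X)$.

### 2.2 Intuition Behind VQ-DC

**Recovery consistency.** A random spherical code of rate $R$ acts like additive noise of relative variance $1/(4^R-1)$ (Kipnis & Reeves, 2021), which suggests a total variance of $1/\kappa$. We need this variance on every coordinate, without randomness, and in the presence of heavy tails and arbitrarily large signals. We therefore use a common scale and let each block spend bits according to its norm. The rescaling that removes the bias is the one used by Vargaftik et al. (2021). Randomness is replaced by giving different machines different rotations and offsets. Evenly spread offsets also appear in Suresh et al. (2022).

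**Connection with robust statistics.** The score $g$ is an asymmetric version of the influence function of Catoni (2012); see van Parys & Zwart (2026) for a general treatment of such envelope constructions. The asymmetry lets one test attain both Gaussian exponents, $\log p$ for false positives and $\log s$ for misses. Boundedness of $g$ gives weak privacy.

**Optimality.** The Fisher information of a message is the second moment of a conditional score (Barnes et al., 2020). The Gaussian rate-distortion bound limits its average over coordinates to $\kappa$. The difficulty is that a general encoder destroys independence between coordinates, so a bound on the expected number of errors does not bound the probability of an error.

We show that moving a random zero entry up, or a random nonzero entry down, to a common intermediate value barely changes the probability of a given output. Moving several entries in this way makes many sign patterns compete under a single distribution. The calculation combines the truncated second-moment method (Ingster & Suslina, 2003) with a contraction of likelihood ratios in the spirit of Acharya et al. (2020).

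### 2.3 Theory of Mean Vector Sign Recovery

Let $\mathcal P(s,\lambda,\sigma)$ be the set of laws on $\mathbb R^p$ with $\max_l\operatorname{Var}(X_l)\le\sigma^2$ whose mean $\mu^*$ has at most $s$ nonzero entries, each of magnitude at least $\lambda$.

**Theorem 1.** *(Sign consistency of VQ-DC) There is $C=C(R,\epsilon)$ such that the following holds for all $n\ge1$ and $m\ge CL_0$.*

*(a) On every dataset, each machine in Algorithm 1 sends at most $\max\{Rp,\,Cs\log m\}$ bits.*

*(b) For every law in $\mathcal P(s,(1+\epsilon)\sigma r_N,\sigma)$,*
$$\mathbb P\big(\hat Q(\mathbb X)=\operatorname{sgn}(\mu^*)\big)\ge1-\alpha.$$

The algorithm is also private in the weak sense used for Med-DC. This is a high-probability stability property, not differential privacy.

**Proposition 1.** *(Weak privacy of VQ-DC) Let $\mathcal D_k(\mathbb X)$ consist of the datasets that differ from $\mathbb X$ on at most $k$ machines. In the setting of Theorem 1(b),*
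$$\mathbb P\big(\hat Q(\mathbb X')=\hat Q(\mathbb X)\text{ for all }\mathbb X'\in\mathcal D_k(\mathbb X)\big)\ge1-\alpha.$$

The next result shows that the constant in Theorem 1 cannot be lowered.

**Theorem 2.** *(Converse) Fix $R>0$, $\epsilon\in(0,1)$ and an integer $K\ge1$. Let $p\to\infty$ with $K\le s=o(p)$ and $m/\log p\to\infty$, and let $n$ be arbitrary. Let $\Theta$ be the set of vectors in $\{0,(1-\epsilon)\sigma r_N^*\}^p$ with at most $s$ nonzero entries. For observations from $\mathcal N(\mu^*,\sigma^2I_p)$, every sequence of one-shot protocols of rate $R$ satisfies*
$$\limsup_{p\to\infty}\ \min_{\mu^*\in\Theta}\mathbb P\big(\hat Q=\operatorname{sgn}(\mu^*)\big)\le(1-\epsilon/40)^K.$$
*In particular, the minimum tends to zero if $s\to\infty$.*

Taking $\alpha=1/\log p$ and $k=o(\log p)$ gives $r_N=(1+o(1))r_N^*$. The two theorems therefore yield the following.

**Corollary 1.** *(Exact threshold) Fix $R>0$ and $\epsilon\in(0,1)$. Let $p\to\infty$ with $m/\log p\to\infty$ and $s\log m=o(p)$. Uniformly consistent sign recovery over $\mathcal P(s,\lambda,\sigma)$ at rate $R$ is possible if $\lambda\ge(1+\epsilon)\sigma r_N^*$, and impossible if $\lambda\le(1-\epsilon)\sigma r_N^*$.*

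Equivalently, a signal that is $c>1$ times the pooled threshold requires asymptotically $\frac p2\log_2\frac{c^2}{c^2-1}$ bits per machine, and this many suffice. Med-DC falls short of the threshold however it is tuned.

**Proposition 2.** *(Limit of Med-DC) Let $s\to\infty$, $s\le p/2$ and $m/\log p\to\infty$. Suppose the observations are $\mathcal N(\mu^*,\sigma^2I_p)$, where $\mu^*$ has exactly $s$ nonzero entries, all equal to*
$$(1-\epsilon)\,\sigma\,\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt{2N/\pi}}.$$
*For every sequence $\lambda_N\ge0$, the coordinate-wise median of the vectors $\mathcal Q_{\lambda_N}(\bar X_j)$ equals $\operatorname{sgn}(\mu^*)$ with probability tending to zero.*

Theorem 1 needs longer messages when $s\log m$ is not small relative to $p$. In that range the term $1/n$ can still be removed, using the ternary messages and the moment assumption of Med-DC. It suffices to vary the threshold across machines, a familiar device in one-bit estimation (see Lau & Scarlett, 2026).

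**Proposition 3.** *(Arbitrary sparsity) There is a universal constant $C$ with the following property. If $m\ge CL_0$, a deterministic protocol of rate $\log_23$ satisfies the conclusions of Theorem 1(b) and Proposition 1 whenever $\max_l\mathbb E|X_l-\mu_l^*|^3\le\sigma^3$ and all nonzero $|\mu_l^*|$ are at least $C\sigma\sqrt{L_0/N}$.*

We do not determine the sharp constant for $m=O(\log p)$, for dense means, or for interactive protocols. The block length and the constant $C(R,\epsilon)$ come from a covering argument and may be large.

## 3 Sharp Sign Recovery of Linear Regression

### 3.1 VQ-DC of Regression Parameter

Now let the observations be i.i.d. pairs with $Y=X^{\mathrm T}\theta^*+z$, and let $\Sigma=\mathbb EXX^{\mathrm T}$ be invertible. We assume, for known $\sigma$ and $\omega$, that

$$\mathbb E[z\mid X]=0,\quad\mathbb E[z^2\mid X]\le\sigma^2,\quad\max_l(\Sigma^{-1})_{ll}\le\omega,\quad\mathbb E(v^{\mathrm T}X)^4\le H(v^{\mathrm T}\Sigma v)^2\ \text{ for all }v.\tag{3}$$

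**Algorithm 2** (VQ-DC for regression). Put $\epsilon'=\epsilon/7$ and $\sigma'=(1+\epsilon')\sigma\sqrt\omega$.

1. Machine $j$ computes $\hat\Sigma_j=n^{-1}\sum_{i\in\mathcal H_j}X_iX_i^{\mathrm T}$. Let $F_j$ be the event that $\hat\Sigma_j$ is invertible and $\max_l(\hat\Sigma_j^{-1})_{ll}\le(1+\epsilon')^2\omega$.
2. On $F_j$ it sets $y_j=\sqrt n\,\hat\theta_j/\sigma'$, where $\hat\theta_j$ is the local least squares estimator. Otherwise it sets $y_j=0$.
3. Run steps 2–4 of Algorithm 1 with $\epsilon'$ in place of $\epsilon$.

### 3.2 Theory of Regression Parameter Sign Recovery

**Theorem 3.** *(Exact threshold for regression)*

*(a) There is $C=C(R,\epsilon,H)$ such that the following holds under (3), if $n\ge Cp$ and $m\ge CL_0$. Suppose $\theta^*$ has at most $s$ nonzero entries, each of magnitude at least $(1+\epsilon)\sigma\sqrt\omega\,r_N$. Then Algorithm 2 satisfies the conclusions of Theorem 1 and Proposition 1, with $\theta^*$ in place of $\mu^*$.*

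*(b) Let $X\sim\mathcal N(0,\omega^{-1}I_p)$ and $z\sim\mathcal N(0,\sigma^2)$ be independent. Suppose that $s\to\infty$, $s=o(p)$, $m/\log p\to\infty$ and $p+\log m=o(n)$. For every sequence of one-shot protocols of rate $R$, the worst-case success probability over $\theta^*\in\{0,(1-\epsilon)\sigma\sqrt\omega\,r_N^*\}^p$ with at most $s$ nonzero entries tends to zero.*

The regression theorem for Med-DC assumes fixed $p$, sub-Gaussian data and a diagonal dominance condition on $\Sigma^{-1}$. Its signal bound also contains a term $\log n/n$. Part (a) needs none of these. It does not cover $p>n$, which Liu et al. (2024) study using local Lasso estimators.

## References

J. Acharya, C. Canonne, and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inf. Theory*, 2020.

C. Amiraz, R. Krauthgamer, and B. Nadler. Distributed sparse normal means estimation with sublinear communication. *Information and Inference*, 2022.

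Anonymous. Median DC for sign recovery: Privacy can be achieved by deterministic algorithms. Manuscript, n.d.

L. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

C. Butucea, M. Ndaoud, N. Stepanova, and A. Tsybakov. Variable selection with Hamming loss. *Ann. Statist.*, 2018.

O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

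A. Kipnis and G. Reeves. Gaussian approximation of quantization error for estimation from compressed data. *IEEE Trans. Inf. Theory*, 2021.

I. Lau and J. Scarlett. Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796, 2026.

W. Liu, J. Tu, X. Mao, and X. Chen. Majority vote for distributed differentially private sign selection. *Ann. Statist.*, 2024.

R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

E. Slud. Distribution inequalities for the binomial law. *Ann. Probab.*, 1977.

A. T. Suresh, Z. Sun, J. Ro, and F. Yu. Correlated quantization for distributed mean estimation and optimization. *ICML*, 2022.

B. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

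S. Vargaftik, R. Ben-Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, and M. Mitzenmacher. DRIVE: One-bit distributed mean estimation. *NeurIPS*, 2021.

A. Wyner. Random packings and coverings of the unit $n$-sphere. *Bell System Tech. J.*, 1967.

## A Technical Lemmas

**Lemma 1.** *(Deterministic quantizers) For each $\eta\in(0,1)$ there are $d$ and $C_0$ with the following property. For every $m$ there are maps $q_1,\dots,q_m:\mathbb R^d\to\mathbb R^d$, each with a prefix code, such that for all $z\in\mathbb R^d$ and $l\le d$:*

*(i) $q_j(z)$ is described by at most $d\{(1+\eta)h(|z|^2/d)+\eta\}$ bits;*

*(ii) $\big|m^{-1}\sum_j(q_j(z)-z)_l\big|\le C_0/m$;*

*(iii) $m^{-1}\sum_j(q_j(z)-z)_l^2\le1+\eta+C_0/m$.*

*Proof.* Let $\delta=\eta/4$. We first construct a randomized quantizer $f$ on $\delta\mathbb Z^d$.

*Large vectors.* The series $\sum_{t\in\delta\mathbb Z}(1+t^2)^{-(1+\delta)/2}$ converges. By Kraft's inequality, $\delta\mathbb Z$ has a prefix code with lengths at most $(1+\delta)h(t^2)+C_\delta$. Choose an integer $I$ with $\delta h(I\delta)\ge C_\delta$. It does not depend on $d$. If $|v|^2>I\delta d$, set $f(v)=v$ and encode each entry. By concavity of $h$, this takes at most $d(1+2\delta)h(|v|^2/d)$ bits.

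*Small vectors.* Let $\mathcal V$ be the finite set of remaining $v$. Wyner (1967) proved that, for fixed $\phi\in(0,\pi/2)$, the unit sphere of $\mathbb R^d$ can be covered by $2^{-d\log_2\sin\phi+o(d)}$ caps of angular radius $\phi$. For $1\le i\le I$, let $\mathcal C_i$ be the centers of such a covering with $\cot^2\phi_i=i\delta$. Then $\log_2|\mathcal C_i|=d\,h(i\delta)+o(d)$.

Let $O$ be a Haar orthogonal matrix, and let $U$ be independent and uniform on $[0,1)$. For nonzero $v\in\mathcal V$, put $i=\lceil|v|^2/(\delta d)\rceil$, and let $c$ be the first point of $\mathcal C_i$ within angle $\phi_i$ of $Ov$. Define

$$w=O^{\mathrm T}c,\qquad r=|v|^2/\langle w,v\rangle,\qquad f(v)=\delta\lfloor r/\delta+U\rfloor\,w.$$

For $v=0$, use $i=1$, any $c$, and $r=0$.

The vector $rw-v$ is orthogonal to $v$ and has norm at most $|v|\tan\phi_i\le\sqrt d$. In particular, $r^2\le(I\delta+1)d$. Given $(O,U)$, describing $i$, $c$ and $\lfloor r/\delta+U\rfloor$ takes $d\,h(i\delta)+o(d)$ bits. Moreover, $h(i\delta)\le h(|v|^2/d)+0.73\delta$. Add one bit to distinguish large from small vectors. For a sufficiently large fixed $d$, every $v\in\delta\mathbb Z^d$ then costs at most

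$$d\{(1+2\delta)h(|v|^2/d)+\delta\}\ \text{ bits}.\tag{4}$$

For nonzero $v\in\mathcal V$, replace $O$ by $OO'$, where $O'$ is orthogonal and fixes $v$. This leaves $c$ unchanged and maps $rw-v$ to $O'^{\mathrm T}(rw-v)$. Hence $rw-v$ is spherically symmetric in $v^\perp$. It has mean zero and covariance at most $\frac d{d-1}I_d$. The rounding of $r$ is conditionally unbiased, with error at most $\delta$. Taking also $d\ge1+1/\delta$, we obtain for all $v\in\delta\mathbb Z^d$

$$\mathbb Ef(v)=v,\qquad\mathbb E(f(v)-v)_l^2\le1+2\delta,\qquad|f(v)-v|\le\sqrt d+1.\tag{5}$$

*Removing the randomness.* The expectations in (5) involve finitely many bounded functions of $(O,U)$, because $f(v)=v$ outside $\mathcal V$. The mean of a bounded finite-dimensional random vector lies in the convex hull of its range. So there are realizations $f_1,\dots,f_G$ and weights $\pi_1,\dots,\pi_G$, depending only on $\eta$, whose mixture satisfies (5).

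Divide the machines into groups of sizes $m_b$ with $|m_b-m\pi_b|\le1$. Put $v(z,u)=\delta\lfloor z/\delta+u\mathbf 1\rfloor$. Machine number $i\in\{0,\dots,m_b-1\}$ of group $b$ uses the map $z\mapsto f_b(v(z,i/m_b))$.

For fixed $z$, the map $u\mapsto v(z,u)$ is constant on each of at most $d+1$ intervals that partition $[0,1)$. Thus, whenever $|F(v(z,u))|\le B$ for all $u$,

$$\Big|\sum_{i=0}^{m_b-1}F(v(z,i/m_b))-m\pi_b\int_0^1F(v(z,u))\,du\Big|\le(d+2)B.$$

Apply this to $F(v)=(f_b(v)-z)_l$ and to its square, and sum over $b$. The averages in (ii) and (iii) are then within $C_0/m$ of their expectations under independent $b\sim\pi$ and uniform $u$. We have $\mathbb Ev(z,u)=z$ and $|v_l-z_l|\le\delta$. By (5), these expectations are $0$ and at most $1+2\delta+\delta^2\le1+\eta$, respectively.

Finally, $1+v_l^2\le(1+\delta)^2(1+z_l^2)$, so $h(|v|^2/d)\le h(|z|^2/d)+1.5\delta$. Together with (4), this gives (i). □

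**Lemma 2.** *(The server's test) Let $V>0$ and $\beta\ge0$ be arbitrary, and let*

$$a\ge2\beta+\sqrt{V/m}\,\big(\sqrt{2L_0}+\sqrt{2L_1}\big).\tag{6}$$

*Let $Q\in\{-1,0,1\}^p$ have at most $s$ nonzero entries. Suppose that for each $l$ there are independent $W_1,\dots,W_m$ with $m^{-1}\sum_j\mathbb EW_j^2\le V$ such that:*

- *if $Q_l=0$, then $W_j=\hat x_{j,l}$ and $|m^{-1}\sum_j\mathbb EW_j|\le\beta$;*
- *if $Q_l\ne0$, then $W_j\le Q_l\hat x_{j,l}$ and $m^{-1}\sum_j\mathbb EW_j\ge a-\beta$.*

*Then, with probability at least $1-\alpha$, rule (2) returns $Q$, and still does so after any $k$ of the vectors $\hat x_j$ are replaced arbitrarily.*

*Proof.* Let $P_0$ and $P_1$ be the quadratics inside the logarithms defining $g_+$ and $g_-$. Their minima are $1-u_i/(4A_i)\ge1/4$, attained at $-1/(2A_0)$ and $1/(2A_1)$ respectively. We have $2(A_0+A_1)=u_0+u_1$, $2A_0-A_1=u_0/2$ and $2A_1-A_0=u_1/2$. These identities give

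$$(g_+-g_-)'(x)=\frac{2A_0A_1(u_0+u_1)x^3}{P_0(x)P_1(x)}.$$

Since $g_\pm(0)=0$, it follows that $g_-\le g_+$. The function $g_-$ increases up to its global maximum at $1/(2A_1)$, and $g_+$ increases from its global minimum at $-1/(2A_0)$. Hence $g$ is nondecreasing and $g_-\le g\le g_+$. Equivalently,

$$e^{u_0g}\le P_0,\qquad e^{-u_1g}\le P_1.$$

Also $\inf g\ge-(\log4)/u_0$. Since $-\log(1-v)\le2v$ on $[0,3/4]$, we have $\sup g\le1/(2A_1)\le3/u_0$. Replacing $k$ vectors therefore changes each sum in (2) by at most $5k/u_0$.

Consider independent $W_j$ with average second moment at most $V$. If their average mean is at most $\beta$, Markov's inequality gives

$$\mathbb P\Big(\sum_jg(W_j)>T-\frac{5k}{u_0}\Big)\le e^{-u_0T+5k+u_0m(\beta+A_0V)}=\frac\alpha{4p}.\tag{7}$$

If their average mean is at least $a-\beta$, it gives

$$\mathbb P\Big(\sum_jg(W_j)\le T+\frac{5k}{u_0}\Big)\le\exp\Big\{u_1\Big(\frac{L_0}{u_0}+2m\beta+\frac{mV(u_0+u_1)}2-ma\Big)\Big\}\le e^{-L_1}=\frac\alpha{2s}.\tag{8}$$

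The last inequality uses (6) and $L_i/u_i+mVu_i/2=\sqrt{2mVL_i}$.

For $Q_l=0$, apply (7) to $W_j$ and to $-W_j$. For $Q_l\ne0$, apply (8) to $W_j$ and (7) to $-W_j$, and use the monotonicity of $g$. A union bound finishes the proof. □

The next two lemmas concern independent $Y_j\sim\mathcal N(\theta,I_p)$ and messages $M_j$ that are deterministic functions of $Y_j$, with the rate constraint of Definition 1. Write

$$Z_j=Y_j-\theta,\qquad\zeta_j=\mathbb E_\theta[Z_j\mid M_j],\qquad J_l(\theta)=\frac1m\sum_j\mathbb E_\theta\zeta_{j,l}^2.$$

**Lemma 3.** *(Information per coordinate) For all $\theta$, $\theta'$ and $l$,*
$$\sum_{l=1}^pJ_l(\theta)\le\kappa p,\qquad|J_l(\theta)-J_l(\theta')|\le7\big(e^{|\theta-\theta'|^2}-1\big)^{1/2}.$$

*Proof.* Let $B_j=\log_2|\mathcal M_j|$ and $D_j=\mathbb E_\theta|Z_j-\zeta_j|^2/p$. The Gaussian law maximizes entropy for a given second moment, so

$$B_j\ge I(Z_j;M_j)\ge\tfrac p2\log_2(1/D_j).$$

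Thus $\mathbb E_\theta|\zeta_j|^2=p(1-D_j)\le p(1-4^{-B_j/p})$. Averaging over $j$ and using concavity proves the first claim.

For the second, note that $1-\mathbb E_\theta\zeta_{j,l}^2=\min_f\mathbb E_\theta(Y_{j,l}-f(M_j))^2$. The squared error of the minimizer has $L^2(\mathbb P_\theta)$ norm at most $(2\cdot3^{1/4})^2<7$. The $\chi^2$ divergence between the two laws of $Y_j$ is $e^{|\theta-\theta'|^2}-1$. By Cauchy–Schwarz, using the same $f$ under $\theta'$ raises its risk by at most the stated bound. Average over $j$, and then exchange $\theta$ and $\theta'$. □

**Lemma 4.** *(Shifting a random coordinate) Fix $\gamma\in(0,1/3)$. Consider a sequence of problems with $\nu\to\infty$, $t\to0$ and $mt^2=O(\log\nu)$. Let $D$ be a set of at most $\nu$ coordinates, each satisfying*
$$mt^2J_l(\theta)/2\le(1-3\gamma)\log\nu.$$
*Then, uniformly over the encoders, $\theta$, $D$ and events $E$ determined by the messages,*
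$$\frac1\nu\sum_{l\in D}\big|\mathbb P_{\theta+te_l}(E)-\mathbb P_\theta(E)\big|\to0.$$

*Proof.* All expectations are under $\theta$. The likelihood ratio of the messages under $\theta+te_l$ is

$$\Lambda_l=\prod_jr_{j,l},\qquad r_{j,l}=\mathbb E\big[e^{tZ_{j,l}-t^2/2}\mid M_j\big].$$

Split $D$ according to the sign of $\mathbb P_{\theta+te_l}(E)-\mathbb P_\theta(E)$. Each part satisfies the hypotheses. It therefore suffices to show that $\mathbb E|\nu^{-1}\sum_{l\in D}(\Lambda_l-1)|\to0$ uniformly.

*Truncation.* For $|t|\le1$ and standard normal $Z$,
$$\mathbb E(e^{tZ-t^2/2}-1-tZ)^2=e^{t^2}-1-t^2\le t^4.$$
Conditional expectation contracts $L^2$ and $L^3$. Hence, with $C$ denoting universal constants,

$$\mathbb E(r_{j,l}-1)^2\le t^2\mathbb E\zeta_{j,l}^2+3|t|^3,\qquad\mathbb E|r_{j,l}-1|^3\le C|t|^3.$$

For $u\ge-1$,

$$(1+u)^{1+\gamma}\le1+(1+\gamma)u+\tfrac12\gamma(1+\gamma)u^2+|u|^3.$$

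For $u\ge0$ this holds because the third derivative of the left side is negative. For $u<0$, the coefficients of $|u|^i$, $i\ge2$, in the binomial series are nonnegative and sum to $\gamma$. Taking $u=r_{j,l}-1$ and multiplying the expectations over $j$, we get

$$\mathbb E\Lambda_l^{1+\gamma}\le\exp\big\{\gamma(1+\gamma)mt^2J_l(\theta)/2+Cm|t|^3\big\}.$$

Let $\tilde\Lambda_l=\min\{\Lambda_l,\nu^{1-\gamma}\}$. For $l\in D$,

$$\mathbb E(\Lambda_l-\tilde\Lambda_l)\le\nu^{-\gamma(1-\gamma)}\mathbb E\Lambda_l^{1+\gamma}\le\tau:=\nu^{-\gamma^2}e^{Cm|t|^3}.\tag{9}$$

Here $\tau\to0$, because $m|t|^3=o(\log\nu)$.

*Second moment.* Let $G_{ll'}=\sum_j\operatorname{Cov}(r_{j,l},r_{j,l'})$. The vector $(e^{tZ_{j,l}-t^2/2})_l$ has covariance $(e^{t^2}-1)I_p$, and taking conditional expectations decreases covariance matrices. Hence $0\preceq G\preceq\bar gI_p$, where $\bar g=2mt^2=O(\log\nu)$. In particular, $\sum_{l'}G_{ll'}^2\le\bar g^2$ for every $l$.

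Independence of the machines gives $\mathbb E\Lambda_l\Lambda_{l'}\le e^{G_{ll'}}$. Treating the cases $|G_{ll'}|\le1$ and $|G_{ll'}|>1$ separately,

$$\mathbb E\tilde\Lambda_l\tilde\Lambda_{l'}\le\min\{\nu^{1-\gamma},e^{G_{ll'}}\}\le1+2|G_{ll'}|+\nu^{1-\gamma}G_{ll'}^2.$$

Since $\mathbb E\tilde\Lambda_l\ge1-\tau$, summation and Cauchy–Schwarz yield

$$\mathbb E\Big(\frac1\nu\sum_{l\in D}(\tilde\Lambda_l-1)\Big)^2\le2\tau+2\bar g\nu^{-1/2}+\bar g^2\nu^{-\gamma}\to0.$$

Together with (9), this proves the lemma. □

## B Proof of Main Results

*Proof of Theorem 1 and Proposition 1.* Constants in this proof depend only on $R$ and $\epsilon$.

*Message length.* We drop the machine index. Since $|x_l|\le m$, the integer $\Delta^2/\eta$ takes $O(\log m)$ bits. At most $s$ blocks have $x\ne x^\circ$. Each costs $O(\log m)$ bits by Lemma 1(i), since $\Delta^2\ge\eta$.

There are $b=\lceil p/d\rceil$ blocks $B$ in all. Concavity of $h$ and $\Delta^2\ge|x^\circ|^2/(\rho p)$ give

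$$\sum_Bh\Big(\frac{|x_B^\circ|^2}{d\Delta^2}\Big)\le b\,h\Big(\frac{|x^\circ|^2}{bd\Delta^2}\Big)\le b\,h(\rho).$$

The total length is thus at most $\{(1+\eta)h(\rho)+\eta\}p+C_1s\log m$. By the strict inequality in (1), this is at most $\max\{Rp,Cs\log m\}$. The message is self-delimiting, so it can be padded to a fixed length.

*Recovery and stability.* Put $Q=\operatorname{sgn}(\mu^*)$ and $a=(1+\epsilon)\sqrt n\,r_N$. Our choices of $V$ and $\beta$ satisfy (6). Also $a^2\le32L_0/(\kappa m)$, which is as small as we wish when $C$ is large.

We use only that the machines are i.i.d. and that their statistic $y$ has the following property.

**(P)** If $Q_l=0$, then $\mathbb Ey_l=0$ and $\mathbb Ey_l^2\le1$. If $Q_l\ne0$, there is a function $y_l'\le Q_ly_l$ of the local data with $\mathbb Ey_l'=a$ and $\mathbb Ey_l'^2\le1+2a^2$.

In the mean model, (P) holds with $y_l'=Q_l(y_l-\mathbb Ey_l)+a$.

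Since $Q$ has at most $s$ nonzero entries, $|x^\circ|^2\le\sum_{l:Q_l=0}y_l^2$. Therefore $\mathbb E\Delta^2\le\eta+1/\rho$.

Fix $l$ and let $\psi_j(x)=(\Delta q_j(x/\Delta)-x)_l$, where $\Delta=\Delta(x)$. Lemma 1 gives, for every $x$,

$$\Big|\frac1m\sum_j\psi_j(x)\Big|\le\frac{C_0\Delta}m,\qquad\frac1m\sum_j\psi_j(x)^2\le\Big(1+\eta+\frac{C_0}m\Big)\Delta^2.\tag{10}$$

If $Q_l=0$, take $W_j=[y_{j,l}]+\psi_j(x_j)=\hat x_{j,l}$. Otherwise take $W_j=[y'_{j,l}]+Q_l\psi_j(x_j)$. Clipping is odd and nondecreasing, so in this case $W_j\le Q_l\hat x_{j,l}$.

The machines have the same law. We may therefore evaluate all $m$ expectations on one common copy of the local data and apply (10) inside the expectation. Using $|[v]-v|\le v^2/m$, $|[v]|\le|v|$ and Cauchy–Schwarz for the cross term, we obtain

$$\Big|\frac1m\sum_j\mathbb EW_j-a|Q_l|\Big|\le\frac{C_2}m,\qquad\frac1m\sum_j\mathbb EW_j^2\le1+2a^2+(1+\eta)\Big(\eta+\frac1\rho\Big)+\frac{C_2}m.$$

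For large $C$, the first bound is at most $\beta$, and the second is at most $V$ by (1). Lemma 2 now proves both statements. □

*Proof of Theorem 2.* Put $Y_j=\sqrt n\,\bar X_j/\sigma$, $\theta=\sqrt n\,\mu^*/\sigma$ and $\gamma=\epsilon/10$. Define

$$a=(1-\epsilon)\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt{\kappa m}},\qquad b=\min\Big\{a,\ (1-\epsilon/2)\sqrt{\frac{2\log p}{\kappa m}}\Big\}.$$

Then $a\to0$. If $b<a$, then

$$s>p^{\epsilon^2/4},\qquad a-b\le(1-\epsilon)\sqrt{\frac{2\log s}{\kappa m}}.\tag{11}$$

*The prior.* Draw a uniform set $S_0$ of $s-K$ coordinates. Then draw $l_1,\dots,l_K$ uniformly without replacement from its complement. For $c\in\mathbb R^K$ put

$$\theta(c)=a\mathbf 1_{S_0}+\sum_{i=1}^Kc_ie_{l_i}.$$

We bound the average success probability at $\theta(\xi)$, where $\xi$ is uniform on $\{0,a\}^K$.

The protocol's randomness and the residuals $X_i-\bar X_j$ are independent of $(\theta,Y_1,\dots,Y_m)$. They can be fixed without lowering the average success probability. So we may assume that the protocol is deterministic and that $M_j$ is a function of $Y_j$. Let $E_\xi$ be the event that it outputs $\operatorname{sgn}(\theta(\xi))$.

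*Coordinates with little information.* Let

$$\mathcal I=\{i\le K:\ J_{l_i}(a\mathbf 1_{S_0})\le(1+\gamma)\kappa\}.$$

By Lemma 3 and Markov's inequality, at least $p\gamma/(1+\gamma)$ coordinates $l$ satisfy $J_l(a\mathbf 1_{S_0})\le(1+\gamma)\kappa$. Since $s=o(p)$, for large $p$ the event $i\in\mathcal I$ has probability at least $\gamma/2$ given $S_0,l_1,\dots,l_{i-1}$. Hence

$$\mathbb E2^{-|\mathcal I|}\le(1-\gamma/4)^K.\tag{12}$$

*Moving one entry.* Fix $\xi\in\{0,a\}^K$, $c\in\{0,b,a\}^K$ and an index $i$ with $c_i=\xi_i$. Let $c'$ be $c$ with its $i$-th entry replaced by $b$. We claim that

$$\mathbb E\Big[\mathbb I(i\in\mathcal I)\,\big|\mathbb P_{\theta(c')}(E_\xi)-\mathbb P_{\theta(c)}(E_\xi)\big|\Big]\to0,\tag{13}$$

where the expectation is over $S_0,l_1,\dots,l_K$.

We have $|\theta(c)-a\mathbf 1_{S_0}|^2\le Ka^2\to0$. By Lemma 3, for large $p$ the event $i\in\mathcal I$ implies $J_{l_i}(\theta(c))\le(1+2\gamma)\kappa$. Replace the indicator in (13) by the indicator of this larger event. There are two cases.

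- Suppose $\xi_i=0$. Condition on $S_0$ and $(l_{i'})_{i'\ne i}$. This determines $\theta(c)$ and $E_\xi$, while $l_i$ is uniform on $\nu=p-s+1$ coordinates. Put $t=b$.
- Suppose $\xi_i=a$. There is nothing to prove if $b=a$. Otherwise condition on the set $S_0\cup\{l_i\}$ and on $(l_{i'})_{i'\ne i}$. This again determines $\theta(c)$ and $E_\xi$, while $l_i$ is uniform on $\nu=s-K+1$ coordinates. Put $t=b-a$.

In both cases $\theta(c')=\theta(c)+te_{l_i}$ and $t\to0$. The definition of $b$ and (11) show that $\nu\to\infty$ and, for large $p$,

$$\tfrac12mt^2(1+2\gamma)\kappa\le(1+o(1))(1-\epsilon/2)^2(1+2\gamma)\log\nu\le(1-3\gamma)\log\nu.$$

Apply Lemma 4 at $\theta(c)$, with $D$ the set of possible values $l$ of $l_i$ for which $J_l(\theta(c))\le(1+2\gamma)\kappa$. Its conclusion is uniform in the conditioning, so (13) follows.

*Conclusion.* Let $\xi^{\mathcal I}$ be $\xi$ with all entries indexed by $\mathcal I$ replaced by $b$. Change these entries one at a time. The resulting difference in the probability of $E_\xi$ is at most the sum of the integrands in (13) over at most $K3^K$ pairs $(c,i)$. The average success probability therefore equals

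$$\mathbb E\Big[2^{-K}\sum_\xi\mathbb P_{\theta(\xi^{\mathcal I})}(E_\xi)\Big]+o(1).$$

Once the entries of $\xi$ outside $\mathcal I$ are fixed, the measure $\mathbb P_{\theta(\xi^{\mathcal I})}$ is fixed, and the corresponding $2^{|\mathcal I|}$ events $E_\xi$ are disjoint. So the sum over $\xi$ is at most $2^{K-|\mathcal I|}$. The bound now follows from (12). If $s\to\infty$, it holds for every $K$. □

*Proof of Proposition 2.* Measure local means in units of $\sigma/\sqrt n$. The signal becomes $a=(1-\epsilon)\sqrt{\pi/m}\,(\sqrt{\log p}+\sqrt{\log s})$. Let $\tau$ be the threshold in these units.

Slud (1977) proved that, for $q\le1/2$ and integers $i$ with $mq\le i\le m(1-q)$,

$$\mathbb P(\operatorname{Bin}(m,q)\ge i)\ge1-\Phi\Big(\frac{i-mq}{\sqrt{mq(1-q)}}\Big).$$

Take $i=\lfloor m/2\rfloor+1$. For positive $x\to0$ with $mx^2\to\infty$, this gives

$$\mathbb P\big(\operatorname{Bin}(m,\Phi(-x))>m/2\big)\ge e^{-(1+o(1))mx^2/\pi}.$$

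If $\tau\le(1-\epsilon)\sqrt{\pi\log p/m}$, each of at least $p/2$ zero coordinates is declared positive with probability at least $p^{-(1-\epsilon)^2+o(1)}$. Otherwise $a-\tau\le(1-\epsilon)\sqrt{\pi\log s/m}$, and each of the $s$ signals is missed with probability at least $s^{-(1-\epsilon)^2+o(1)}$. The coordinates are independent, so in either case an error occurs with probability tending to one. □

*Proof of Proposition 3.* Take $s=p$. Let $\tau_j=j/(m+1-j)$ for $0\le j\le m$, and let $w_j=m(\tau_j-\tau_{j-1})$ for $j\ge1$. Machine $j$ sends $\mathcal Q_{\tau_j}(y_j)$, where $y_j=\sqrt n\,\bar X_j/\sigma$. The server applies (2) to $\hat x_j=w_j\mathcal Q_{\tau_j}(y_j)$, with $V$ and $\beta$ as chosen below.

We have
$$\tau_j-\tau_{j-1}=\frac{(1+\tau_j)(1+\tau_{j-1})}{m+1},\qquad1+\tau_j\le2(1+\tau_{j-1}),\qquad\tau_m=m.$$
For $v\ne0$, the average $m^{-1}\sum_jw_j\mathcal Q_{\tau_j}(v)$ equals $\operatorname{sgn}(v)$ times the largest $\tau_j$ below $|v|$. Consequently,

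$$\Big|\frac1m\sum_jw_j\mathcal Q_{\tau_j}(v)-v\Big|\le\frac{2(1+|v|)^2}m,\qquad\frac1m\sum_jw_j^2\mathcal Q_{\tau_j}(v)^2\le(1+|v|)^3.$$

Rosenthal's inequality bounds $\mathbb E|y_l-\mathbb Ey_l|^3$ by a universal constant. Let $V$ be a universal bound on $\mathbb E(2+|y_l-\mathbb Ey_l|)^3$, let $\beta=2V/m$, and define $a$ by equality in (6). For large $C$ we have $a\le1$, and $|\mathbb Ey_l|\ge a$ on the support of $Q=\operatorname{sgn}(\mu^*)$.

On the support take $W_j=w_j\mathcal Q_{\tau_j}(Q_l(y_{j,l}-\mathbb Ey_l)+a)$. Off the support take $W_j=\hat x_{j,l}$. The maps $\mathcal Q_\tau$ are odd and nondecreasing, so the hypotheses of Lemma 2 hold. □

*Proof of Theorem 3.* (a) Oliveira (2016) proved that, under the fourth-moment condition in (3), with probability at least $1-\delta$,

$$\hat\Sigma_j\succeq\Big(1-c\sqrt{H\{p+2\log(2/\delta)\}/n}\Big)\Sigma,$$

where $c$ is universal. For $n\ge Cp$, this gives $\pi_F:=\mathbb P(F_j)\ge1/(1+\epsilon')$.

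Let $\xi=\sqrt n(\hat\theta_j-\theta^*)/\sigma'$ on $F_j$, and $\xi=0$ otherwise. Given the local design, each $\xi_l$ has mean zero and second moment at most one.

Put $Q=\operatorname{sgn}(\theta^*)$ and $a=(1+\epsilon')\sqrt n\,r_N$. If $Q_l=0$, then $y_l=\xi_l$. If $Q_l\ne0$, the inequality $(1+\epsilon')^3\le1+\epsilon$ gives $\sqrt n|\theta_l^*|/\sigma'\ge a/\pi_F$. Thus

$$y_l'=Q_l\xi_l+(a/\pi_F)\mathbb I(F_j)$$

satisfies $y_l'\le Q_ly_l$, $\mathbb Ey_l'=a$ and $\mathbb Ey_l'^2\le1+a^2/\pi_F\le1+2a^2$. Property (P) holds, and the proof of Theorem 1 and Proposition 1 applies.

(b) We turn a regression protocol into a protocol for the Gaussian mean model with mean $\theta^*$ and noise variance $\tilde\sigma^2=\sigma^2\omega/(1+\epsilon)$.

Machine $j$ holds $\bar X_j\sim\mathcal N(\theta^*,\tilde\sigma^2I_p/n)$. It draws an $n\times p$ matrix $D_j$ with independent $\mathcal N(0,1/\omega)$ entries. If $\omega\|D_j\|^2\le(1+\epsilon)n$, it forms the response vector

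$$D_j\bar X_j+\mathcal N\big(0,\ \sigma^2I_n-\tilde\sigma^2D_jD_j^{\mathrm T}/n\big).$$

The added covariance is positive semidefinite. Given $D_j$, the response has law $\mathcal N(D_j\theta^*,\sigma^2I_n)$. The machine runs the regression encoder on these data. If the norm condition fails, it sends a fixed message.

The bound $\mathbb P(\sqrt\omega\|D_j\|>\sqrt n+\sqrt p+t)\le e^{-t^2/2}$ (Davidson & Szarek, 2001) and the assumption $p+\log m=o(n)$ show that the condition holds on all machines with probability $1-o(1)$. So the two protocols have the same success probability up to $o(1)$, uniformly in $\theta^*$.

The signal equals $(1-\epsilon)\sqrt{1+\epsilon}\,\tilde\sigma r_N^*$, and $(1-\epsilon)\sqrt{1+\epsilon}<1$. Theorem 2 completes the proof. □
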